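# Latent-split: conditionally valid conformal regions of minimal size when the conditional density cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as CD-split and HPD-split obtain conditional coverage from a consistent estimate of the conditional density. When the number of features is proportional to the sample size and the signal is dense, no such estimate exists. We show that conditional coverage remains attainable, and determine its exact cost. Our method, Latent-split, calibrates on a partition defined by a population quantity, although it cannot tell which cell any instance belongs to. Its finite-sample guarantee needs no model for the target. When the target depends on the features through finitely many indices, in an unknown and possibly multimodal way, the method is asymptotically conditionally valid at every aspect ratio. For Gaussian features, it matches the volume of the best conditionally valid method that knows the form of the dependence. We also give a model in which every method with exact marginal calibration is either conditionally invalid or as large as a region that ignores the data.

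## 1. Goals in High-Dimensional Conformal Prediction

Given $n$ i.i.d. instances $(X_i,Y_i)\in\mathbb R^d\times\mathcal Y$, a prediction method returns a possibly randomized region $C(X)$ for the target of a new instance $(X,Y)$. We take $\mathcal Y=[0,1]$. Classification is included by identifying each label with one of several equal bins. Let $\tau=1-\alpha\in(0,1)$, and write
$$\operatorname{cov}(x)=\mathbb P(Y\in C(X)\mid X=x),\qquad \operatorname{vol}(C)=\mathbb E|C(X)|.$$
As in the classical definition of conditional coverage, both quantities average over the data.

**Definition 1.** A method is *asymptotically conditionally valid* if $\mathbb E(\tau-\operatorname{cov}(X))_+\to0$.

Izbicki, Shimizu and Stern (2022) establish a two-sided version of this property (their Definition 4) for CD-split and HPD-split. They also obtain convergence to the highest predictive density (hpd) set. Their results do not restrict $d$, but they assume a consistent density estimator. If $n/d\to\kappa\in(0,\infty)$ and there is no sparsity, that assumption cannot be met, even when $Y$ depends on a single linear combination of the features.

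Calibrating within cells of the fitted predictor does not repair this.

**Example 2.** For illustration, allow an unbounded target. Let $S\sim N(0,1)$ and $Y=S+N(0,1/4)$, and suppose that training provides only $\hat S=S+N(0,1)$. The 90% hpd set of $Y$ given $\hat S$ is exactly valid on every partition based on $\hat S$. Its coverage given $S=s$ is $0.96$ at $s=0$, $0.73$ at $s=2$ and $0.46$ at $s=3$.

One should therefore calibrate given the true index, which is neither observed nor estimable. We show how to do so, and prove the following.

- Approximate local validity is attainable on cells of the *population* least squares predictor, with no assumption on the law of $Y$ given $X$ (Theorem 6).
- In index models with an unknown conditional density, this gives asymptotic conditional validity for every $\kappa>0$ (Theorems 9 and 12).
- For Gaussian features, the smallest attainable volume is the value of an explicit linear program, and Latent-split attains it (Theorem 13). This is our main result.
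- Over-coverage can be necessary. In a simple model, the two-sided definition forces regions of trivial size (Theorem 14).

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states its properties. The Appendix contains the proofs.

## 2. Review of related strategies

Nontrivial conditional validity is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). One response is to estimate a conditional quantity consistently. This may be the density (Izbicki et al., 2022), the distribution function (Gao et al., 2025), or the coverage of candidate sets (Ohn, 2026). The last work gives a minimax theory in fixed dimension. Another response is to require validity only on computable groups or weights (Vovk, 2012; Gibbs et al., 2025a).

In the proportional regime, Bai et al. (2021), Steinberger and Leeb (2023), Gibbs and Candès (2025) and Gibbs et al. (2025b) study coverage averaged over the test feature. The homoscedastic Gaussian linear model has classical conditionally valid intervals, because it has a pivot. We know of no earlier result in this regime on feature-conditional validity, or its optimal volume, when the conditional density varies with the indices in an unknown way.

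The closest work on our calibration step is Sawaya et al. (2024). Building on Bellec (2022), they estimate a monotone mean link under Gaussian design by deconvolution (Fan and Truong, 1993). Kong and Valiant (2018) estimate functionals of a predictor that cannot itself be learned. Our estimator uses their U-statistic idea in a product form, which resembles the unbiased estimators of exponentials of Wagner (1987).

Minimizing average volume under uniform coverage in a limit experiment is a Neyman–Pearson problem; see Müller and Watson (2016). Barbier et al. (2019) compute optimal overlaps for known links. Our lower bound uses the Gaussian side information of Eldan (2020) and El Alaoui and Montanari (2022), and the two-copy argument of Diaconis and Freedman (1984). The training step that matches it uses the blowing-up method (Ahlswede et al., 1976; Marton, 1986).

## 3. Conformal predictions based on a latent partition

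### 3.1. The latent partition

Fix $\psi:\mathcal Y\to\mathbb R^p$ with $|\psi|\le1$, such as $\psi(y)=y$ or a vector of bin indicators.

**Definition 3.** The *latent index* is $\theta(x)=\mathbb E[\psi(Y)X^\top]x$. For $k\ge2$ and $j\in\{0,\dots,k-1\}^p$, let
$$w_j(u)=\prod_{l=1}^p\frac1{k^2}\Big|\sum_{b=0}^{k-1}e^{2\pi\mathrm i b(u_l/\sqrt k-j_l/k)}\Big|^2 .$$
The *latent cell* $J$ of $X$ equals $j$ with probability $w_j(\theta(X))$.

For whitened features, $\theta$ is the population least squares predictor of $\psi(Y)$. The $w_j$ are Fejér kernels, and they sum to one by Parseval's identity. They form a smoothed periodic partition into cubes of side $k^{-1/2}$. Expanding the squares gives
$$w_j(u)=\sum_\omega c_{j\omega}e^{\mathrm i\omega\cdot u},\qquad \sum_\omega|c_{j\omega}|=1,\qquad|\omega|^2\le40pk .$$

A *rule* $\varphi(x,y)\in[0,1]$ gives the probability of including $y$ in the region at $x$. Its volume is $\operatorname{vol}(\varphi)=\mathbb E\int\varphi(X,y)\,dy$.

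**Definition 4.** The *latent deficit* of a rule is
$$\Delta(\varphi)=\sum_j\big(\mathbb E[w_j(\theta(X))(\tau-\varphi(X,Y))]\big)_+=\mathbb E\big(\tau-\mathbb E[\varphi(X,Y)\mid J]\big)_+ .$$

Thus $\Delta(\varphi)=0$ means local validity on the latent cells. For a fitted rule, $\operatorname{vol}(\varphi)$ and $\Delta(\varphi)$ are computed with the data held fixed.

### 3.2. Latent-split

**Definition 5 (Latent-split).** Choose $m\ge1/\alpha$, $R>0$ and $\Lambda\ge1$. Split the data into $D_1,D_2,D_3$ of size $m$, and $D_0$ of size $n_0=n-3m$.

1. *Train.* Using $D_0$ in any way, partition $\mathbb R^d\times\mathcal Y$ into at most $N$ blocks.

2. *Build surrogate memberships.* Set
$$\hat w_j(x)=\mathbf 1\{|x|^2\le R\}\operatorname{Re}\sum_\omega c_{j\omega}\prod_{i\in D_1}\Big(1+\frac{\mathrm i\,(x\cdot X_i)(\omega\cdot\psi(Y_i))}m\Big).$$

3. *Solve a linear program.* Among rules constant on the blocks, let $\hat\varphi$ minimize
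$$\frac1m\sum_{i\in D_2}\int\varphi(X_i,y)\,dy+\Lambda\sum_j\Big(\frac1m\sum_{i\in D_2}\hat w_j(X_i)(\tau-\varphi(X_i,Y_i))\Big)_+ .$$

4. *Conformalize.* Draw independent uniforms $U,U_i$ on $[0,1]$. Let $c_0$ be the $\lfloor\alpha(m+1)\rfloor$-th smallest of $\hat\varphi(X_i,Y_i)-U_i$, $i\in D_3$. Return
$$C(x)=\{y:\hat\varphi(x,y)-U\ge\min(0,c_0)\}.$$

The blocks may also depend on auxiliary noise drawn independently for each instance.

An individual $\hat w_j(x)$ is inconsistent and may be negative. However, it is nearly unbiased, and its errors at different points are nearly uncorrelated. Step 3 uses only averages, so this is enough.

By duality, $\hat\varphi$ thresholds a histogram in which the latent cells are reweighted by Lagrange multipliers. The region is thus a level set of a tilted density, and it need not be an interval.

## 4. Theoretical properties of Latent-split

### 4.1. Marginal and latent local validity

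**Theorem 6.** Latent-split satisfies $\mathbb P(Y\in C(X))\ge\tau$ for every distribution. Suppose also that $\mathbb EXX^\top\preceq I$, and let
$$\varepsilon=\frac{82pk}{\sqrt m}\,e^{40pkR/m}+\mathbb P(|X|^2>R),\qquad\delta=4k^pN\varepsilon .$$
Then, with the minimum taken over rules constant on the blocks,
$$\mathbb E[\operatorname{vol}(\hat\varphi)+\Lambda\Delta(\hat\varphi)]\le\mathbb E\min_\varphi\,[\operatorname{vol}(\varphi)+\Lambda\Delta(\varphi)]+\Lambda\delta .$$
In particular, $\mathbb E\Delta(\hat\varphi)\le\Lambda^{-1}+\delta$. Given the data, $C(x)$ includes $y$ with probability at least $\hat\varphi(x,y)$, and
$$\operatorname{vol}(C)\le\mathbb E\operatorname{vol}(\hat\varphi)+(\Lambda^{-1}+\delta+2m^{-1/2})/\alpha .$$

For example, fix $p,k,N$, suppose $|X|^2\le R=O(m)$, and take $\Lambda=m^{1/4}$. The expected deficit is then $O(m^{-1/4})$. So is the excess volume over the best locally valid rule on these blocks.

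### 4.2. Asymptotic conditional validity

**Assumption 7.** $n/d\to\kappa\in(0,\infty)$, and $\psi$ is fixed.

**Assumption 8.** $\{f(\cdot|s):s\in\mathbb R^q\}$ is a fixed family of densities on $\mathcal Y$. For some unknown $L$ and $a\in(0,1]$,
$$f\le L,\qquad\|f(\cdot|s)-f(\cdot|s')\|_1\le L|s-s'|^a,\qquad\|f(\cdot|s)-f_r(\cdot|s)\|_1\le Lr^{-a},$$
where $f_r(\cdot|s)$ is the histogram of $f(\cdot|s)$ with $r$ equal bins.

Let $v(s)$ be the smallest volume of a rule with coverage $\tau$ under $f(\cdot|s)$. This is the volume of the oracle hpd set.

The *$r$-grid* cuts Euclidean space into boxes along the hyperplanes $t_l=b/\sqrt r$, $b=-r,\dots,r$, and cuts $\mathcal Y$ into $r$ equal bins. From now on, step 1 fits a summary $T(x)\in\mathbb R^p$ and applies the $r$-grid to $(T(x),y)$. We use
$$k=\lceil(\log n)^{1/3}\rceil,\quad m=\lfloor n/k\rfloor,\quad r=\lceil k^{1/8}\rceil,\quad\Lambda=\log k,\quad R=2d .$$

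Our first result needs only moment conditions on the features. Let $h_i(x)=(x\cdot X_i)\psi(Y_i)$ and $\sigma^2=R/n_0$. With a fresh $\zeta\sim N(0,I_p)$ for each instance, set
$$T(x)=\frac1{n_0}\sum_{i\in D_0}h_i(x)+\Big(\sigma^2I-\frac1{n_0^2}\sum_{i\in D_0}h_i(x)h_i(x)^\top\Big)_+^{1/2}\zeta. \tag{1}$$
The second term equalizes the noise level across $x$.

**Theorem 9.** Let Assumptions 7 and 8 hold with $q=p$, and let $Y$ given $X=x$ have density $f(\cdot|\theta(x))$. Suppose that $\mathbb EXX^\top\preceq I$, $\sup_{|u|=1}\mathbb E(u\cdot X)^4=O(1)$ and $\mathbb P(|X|^2>2d)=O(1/d)$. Then Latent-split with summary (1) is asymptotically conditionally valid, and
$$\operatorname{vol}(C)\le\mathbb Ev(\theta(X))+\frac{2L}\alpha\Big(\frac{2p}\kappa\Big)^{a/2}+o(1).$$

### 4.3. The smallest conditionally valid region

**Assumption 10.** $X\sim N(0,I_d)$, and $Y$ given $X$ has density $f(\cdot|S)$, where $S=B^\top X$. The unknown matrix $B\in\mathbb R^{d\times q}$ has orthonormal columns. The matrix $A=\mathbb E[S\psi(Y)^\top]$ has rank $q$.

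The rank condition is that of sliced inverse regression (Li, 1991). The method need not know $q\le p$.

The *overlap* of a subspace $E$ is $Q(E)=B^\top\Pi_EB$, where $\Pi_E$ is the orthogonal projection. Given a fitted $p$-dimensional subspace $\hat E$, we take $T(x)=\hat B^\top x$ for a uniformly random orthonormal basis $\hat B$ of $\hat E$. We call $\hat E$ *equivariant* if rotating the training features rotates its law accordingly. A preliminary random rotation makes any estimator equivariant.

**Definition 11.** For $0\prec Q\preceq I_q$, let $\Gamma=Q^{-1}-I$, and let $S,\zeta$ be independent $N(0,I_q)$. A rule $\varphi$ on $\mathbb R^q\times\mathcal Y$ is *feasible for $Q$* if
$$\mathbb E\int\varphi(s+\Gamma^{1/2}\zeta,y)f(y|s)\,dy\ge\tau\quad\text{for almost every }s.$$
Its volume is $\mathbb E\int\varphi(S+\Gamma^{1/2}\zeta,y)\,dy$. Let $V(Q)$ be the infimum of the feasible volumes. For singular $Q$, set $V(Q)=1$.

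On nonsingular matrices, $V$ is continuous and nonincreasing (Lemma 17). The value $V(I)=\mathbb Ev(S)$ is the oracle hpd volume.

**Theorem 12.** Under Assumptions 7, 8 and 10, let $\hat E$ be equivariant, with $\mathbb P(Q(\hat E)\succeq cI)\to1$ for some $c>0$. Then Latent-split is asymptotically conditionally valid, uniformly in $B$, and
$$\operatorname{vol}(C)\le\mathbb EV(Q(\hat E))+o(1).$$
In particular, if $\hat E$ is equivariant and contains the columns of $\sum_{i\in D_0}X_i\psi(Y_i)^\top$, then the overlap condition holds and $\operatorname{vol}(C)\le V(Q_\psi)+o(1)$, where
$$Q_\psi=\big(I+\kappa^{-1}(A^+)^\top\mathbb E[\psi\psi^\top]A^+\big)^{-1},\qquad A^+=A^\top(AA^\top)^{-1}.$$

This last choice runs in polynomial time, and its volume bound tends to the oracle hpd volume as $\kappa\to\infty$.

To compare methods, we draw $B$ uniformly. Coverage is still computed for each fixed $B$, while the volume and the expectation in Definition 1 are averaged over $B$. A method that is valid uniformly in $B$ is valid in this sense, and its worst-case volume is at least its average volume.

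**Theorem 13.** There is an equivariant $\hat E$, depending only on $\psi$, with the following property. Under Assumptions 7, 8 and 10, it satisfies the condition of Theorem 12. Moreover, let $C'$ be any asymptotically conditionally valid method that may know $f$ and uses at most $n-4m=(1-o(1))n$ instances. Then
$$\operatorname{vol}(C)-o(1)\ \le\ \mathbb EV(Q(\hat E))\ \le\ \operatorname{vol}(C')+o(1).$$

The competitor need not be conformal, or be based on an estimated subspace. Ignorance of $f$ and the finite-sample marginal guarantee together cost only a vanishing fraction of the sample.

### 4.4. Limits of density estimation and of exact calibration

**Theorem 14.** Let Assumptions 7, 8 and 10 hold, with $B$ uniform.

(a) No conditional density estimator satisfies $\mathbb E\int|\hat f(y|X)-f(y|S)|\,dy\to0$.

(b) Let $q=1$ and $\psi(y)=y$. Fix $K\ge2$ disjoint closed intervals $I_1<\dots<I_K$ of positive length, where $I_1$ and $I_K$ are half-lines. For $s\in I_j$, let $f(\cdot|s)$ be uniform on the $j$-th of $K$ equal bins, and interpolate linearly between the intervals. Then, for every finite $\kappa$, any asymptotically conditionally valid $C'$ whose marginal coverage tends to $\tau$ has $\operatorname{vol}(C')\to\tau$.

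The volume $\tau$ is that of returning $\mathcal Y$ with probability $\tau$ and the empty set otherwise. In the same model $V(1)\le2\tau/K$, so Latent-split has limiting volume at most $2/K$ when $\kappa$ is large.

Part (b) covers every method that satisfies the two-sided definition. It also applies to HPD-split, CD-split and CD-split$^+$ with any density estimator, provided that ties are broken at random and the calibration counts in the cells diverge. These methods are then either conditionally invalid or of trivial size.

## 5. Final Remarks

Conditional validity does not require learning the conditional law at the test point. It suffices to learn how the target and the estimation noise are distributed given the true index. Calibration data reveal this even when the index cannot be estimated.

The results have limitations. Exact optimality is proved only for Gaussian features under the rank condition. The subspace estimator in Theorem 13 is not computationally efficient, although the calibration steps are. Finally, the tuning in Section 4.2 was chosen for simple proofs and gives very slow convergence. We have not studied practical tuning or optimal rates.

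## Appendix A. Proofs

Section A.1 proves the finite-sample result, and Section A.2 collects auxiliary lemmas. Sections A.3 and A.4 prove conditional validity. Sections A.5 and A.6 prove optimality and the impossibility results. In exponents, $c$ is a positive constant that may decrease from line to line.

### A.1. Proof of Theorem 6

If $\mathbb EXX^\top\preceq I$, Bessel's inequality $|\mathbb E[Xg]|^2\le\mathbb E|g|^2$ holds for complex $g$. In particular, $\mathbb E|\theta(X)|^2\le1$.

**Lemma 15.** Let $e(x)$ be the product in step 2 for a frequency with $|\omega|^2\le40pk$. For real $|g|\le1$, put $\tilde g=g\mathbf 1\{|x|^2\le R\}$ and $W=m^{-1}\sum_{i\in D_2}\tilde g(X_i,Y_i)e(X_i)$. Then
$$\mathbb E\big|W-\mathbb E[g(X,Y)e^{\mathrm i\omega\cdot\theta(X)}]\big|\le\varepsilon .$$

*Proof.* Let $\lambda=|\omega|^2R/m$, $u(x)=\omega\cdot\theta(x)$ and $b(x)=1+\mathrm iu(x)/m$. For $|x|^2\le R$, each factor of $e(x)$ has mean $b(x)$ and mean square modulus at most $1+\lambda/m$. Hence $\mathbb Ee(x)=b(x)^m$, $\mathbb E|e(x)|^2\le e^\lambda$, and
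$$|b^m-e^{\mathrm iu}|\le m|b-e^{\mathrm iu/m}|\,|b|^{m-1}\le e^{\lambda/2}u^2/(2m).$$
The bias of $W$ is therefore at most $e^{\lambda/2}|\omega|^2/(2m)+\mathbb P(|X|^2>R)$. Also, $\mathbb E\operatorname{Var}(W\mid D_1)\le e^\lambda/m$.

Let $H=\operatorname{Cov}(X\,\omega\cdot\psi(Y))\preceq|\omega|^2I$. Use primes for an independent instance, and put $z=X^\top HX'/m^2$. Then
$$\operatorname{Var}(\mathbb E[W\mid D_1])=\mathbb E\big[\tilde g\tilde g'\{(b\bar b'+z)^m-(b\bar b')^m\}\big].$$
Where $\tilde g\tilde g'\ne0$, both $b\bar b'$ and $b\bar b'+z$ have modulus at most $1+\lambda/m$. So the braces equal $mz(b\bar b')^{m-1}$, up to an error of at most $m^2z^2e^\lambda/2$.

The main term contributes $\xi^\top H\bar\xi/m$, where $\xi=\mathbb E[\tilde gb^{m-1}X]$. By Bessel's inequality, this is at most $|\omega|^2e^\lambda/m$. The error contributes at most $e^\lambda|\omega|^4R/(2m^2)$. Thus $\operatorname{Var}W\le(1+|\omega|^2)e^{2\lambda}/m$. Add the bias to the standard deviation and use $(1+|\omega|)^2\le82pk$. ∎

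*Proof of Theorem 6.* The region contains the split conformal region with cutoff $c_0$, so it is marginally valid.

Condition on $D_0$, and apply Lemma 15 to block indicators. Since $\sum_\omega|c_{j\omega}|=1$, each of the at most $k^pN$ coverage coefficients in step 3 has expected error at most $\varepsilon$. Each volume coefficient has expected error at most $m^{-1/2}\le\varepsilon$. The expected supremum distance between the empirical objective and $\operatorname{vol}+\Lambda\Delta$ is therefore at most $\Lambda\delta/2$. This proves the oracle inequality, and comparison with $\varphi\equiv1$ bounds the deficit.

Let $u=\max(0,-c_0)\in[0,1]$. The inclusion probability is $\min(1,\hat\varphi+u)$, so it remains to bound $\mathbb Eu$. Given $\hat\varphi$, the residuals have a continuous distribution function $F$. For $t\in[0,1]$,
$$F(-t)=\mathbb E(1-\hat\varphi-t)_+\le(1-t)\,\mathbb E(1-\hat\varphi)\le\alpha+\Delta(\hat\varphi)-\alpha t .$$
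Hence $\alpha u\le\Delta(\hat\varphi)+|\alpha-F(c_0)|$. As $F(c_0)$ is a uniform order statistic, $\mathbb E|\alpha-F(c_0)|\le2m^{-1/2}$. ∎

### A.2. Auxiliary results

Under our tuning, $kR/m=o(\log n)$, so $\delta=n^{-1/2+o(1)}$ in the settings of Theorems 9 and 12. Theorem 6 gives
$$\mathbb E\Delta(\hat\varphi)\to0,\qquad\operatorname{vol}(C)\le\mathbb E\min_\varphi[\operatorname{vol}(\varphi)+\Lambda\Delta(\varphi)]+o(1). \tag{2}$$
By Jensen's inequality,
$$\Delta(\varphi)\le\mathbb E(\tau-\mathbb E[\varphi\mid\theta(X)])_+ . \tag{3}$$

We use two operations on rules.

*Repairing by $e$* replaces $\varphi$ with $\varphi+(1-\varphi)\min(1,e/\alpha)$. It raises a coverage $\gamma$ to at least $\min(\tau,\gamma+e)$, and adds at most $e/\alpha$ to the volume. In particular, $|v(s)-v(s')|\le\|f(\cdot|s)-f(\cdot|s')\|_1/\alpha$.

*Discretizing* replaces $\varphi(t,\cdot)$ with the bin averages of $\varphi([t],\cdot)$, where $[t]$ is a fixed point of the grid box containing $t$. The averaging preserves volume and changes coverage by at most $Lr^{-a}$. Also, $|t-[t]|\le\sqrt{p/r}$ when $|t|<\sqrt r$.

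Write $\operatorname{cov}^\circ(x)=\mathbb E[\hat\varphi(X,Y)\mid X=x]\le\operatorname{cov}(x)$.

**Lemma 16.** Suppose that (2) holds, and that functions $c_n:\mathbb R^p\to[0,1]$ satisfy
$$\mathbb E|\operatorname{cov}^\circ(X)-c_n(\theta(X))|\to0,\qquad\mathbb E\sup_{|u|_\infty\le k^{-1/4}}|c_n(\theta(X)+u)-c_n(\theta(X))|\to0 .$$
Then Latent-split is asymptotically conditionally valid.

*Proof.* Let $u_j\in[-\sqrt k/2,\sqrt k/2)^p$ be congruent to $j/\sqrt k$ modulo $\sqrt k$. In one coordinate, the Fejér weight of a center at circular distance $z$ is at most $1/(4kz^2)$. Centers are $k^{-1/2}$ apart, so those with $z>k^{-1/4}$ have total weight at most $k^{-1/4}$. Also, $\mathbb P(|\theta(X)|>\sqrt k/4)\le16/k$. Therefore $\mathbb P(|\theta(X)-u_J|_\infty>k^{-1/4})\to0$.

It follows that $\mathbb E|\operatorname{cov}^\circ(X)-c_n(u_J)|\to0$, and hence $\mathbb E\big|\operatorname{cov}^\circ(X)-\mathbb E[\operatorname{cov}^\circ(X)\mid J]\big|\to0$. Finally, Jensen's inequality gives $\mathbb E(\tau-\mathbb E[\operatorname{cov}^\circ(X)\mid J])_+\le\mathbb E\Delta(\hat\varphi)\to0$. ∎

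**Lemma 17.** For $0\prec Q\preceq I$ and $\eta\in(0,1)$, some rule meets the constraint of Definition 11 at every $s$, is $\eta^{-1}$-Lipschitz in its first argument, and has volume at most $V(Q)+O(\eta^a)$, uniformly in $Q$. Moreover, $V$ is continuous and nonincreasing on this domain.

*Proof.* Take a feasible $\varphi$ with volume at most $V(Q)+\eta^a$. Replace it with $\mathbb E\varphi(t+\eta\zeta',y)$, where $\zeta'\sim N(0,I_q)$. The new rule is $\eta^{-1}$-Lipschitz. Feasibility at $s+\eta\zeta'$ shows that its coverage at any $s$ is at least $\tau-L\mathbb E|\eta\zeta'|^a$. Its volume changes by at most the total variation distance between $N(0,I)$ and $N(0,(1+\eta^2)I)$, which is $O(\eta^2)$. A repair gives the first claim.

Using this rule with $Q'$ and repairing again gives
$$V(Q')\le V(Q)+O\big(\eta^a+\|\Gamma^{1/2}-\Gamma'^{1/2}\|/\eta\big).$$
By symmetry, $V$ is continuous. If $Q'\succeq Q$, then $\Gamma'\preceq\Gamma$, and adding independent Gaussian noise shows that $V(Q')\le V(Q)$. ∎

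### A.3. Proof of Theorem 9

For a box $I$, let $\gamma_I(u)=\mathbb P(u+\sigma\zeta\in I)$ and $z_I(x)=\mathbb P(T(x)\in I\mid D_0)-\gamma_I(\theta(x))$. We first show that, uniformly over boxes and deterministic $|g|\le1$,
$$\mathbb E_{D_0}\big|\mathbb E_X[g(X)z_I(X)]\big|=O(n^{-c}). \tag{4}$$

Let $|x|^2,|x'|^2\le R$. The matrix subtracted in (1) has mean at most $\sigma^2I$. By the fourth moment bound, it is within $O(n^{-1/2})$ of its mean in $L^2$. The map $M\mapsto M_+^{1/2}$ is $\frac12$-Hölder, so replacing that matrix by its mean changes $T(x)$ by $O(n^{-1/4})$ in $L^1$.

After this replacement, $(T(x),T(x'))$ has mean $(\theta(x),\theta(x'))$ and covariance $\sigma^2I_{2p}+M(x,x')$. The entries of $n_0M$ are sums of products of two coordinates of $\theta(x),\theta(x')$, and of terms $x^\top Hx'$ with $\|H\|_{\rm op}\le1$. As $\mathbb E(X^\top HX')^2\le d$, the average of $\|M\|$ over such pairs is $O(n^{-1/2})$.

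The third absolute moments of the summands $h_i/n_0$ total $O(n^{-1/2})$. Consider a test function whose first three derivatives are $O(\eta^{-3})$. Lindeberg's replacement argument and Gaussian interpolation compare its mean at $(T(x),T(x'))$ with its mean under $N((\theta(x),\theta(x')),\sigma^2I)$. The error is $O(\eta^{-3}(n^{-1/4}+\|M\|))$. Approximating a box from inside and outside by such functions costs a further $O(\eta)$.

Take $\eta=n^{-1/16}$, and apply this to $I\times I$, $I\times\mathbb R^p$ and $\mathbb R^p\times I$. Since $\mathbb P(|X|^2>R)=O(1/d)$,
$$\mathbb E_{X,X'}\big|\mathbb E_{D_0}[z_I(X)z_I(X')]\big|=O(n^{-1/16}).$$
This bounds $\mathbb E_{D_0}(\mathbb E_X[gz_I])^2$, and proves (4).

*Validity.* Regard $\hat\varphi$ as a function of $(t,y)$, and put
$$c_n(u)=\mathbb E\int\hat\varphi(u+\sigma\zeta,y)f(y|u)\,dy .$$
For any data-dependent $\xi\in[0,1]$, apply (4) with $g(x)=\operatorname{sign}\mathbb E[\xi z_I(x)]$. This shows that $x\mapsto\mathbb E[\xi z_I(x)]$ has $L^1$ norm $O(n^{-c})$. Take for $\xi$ the values of $\hat\varphi$ on the blocks, and sum:
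$$\mathbb E|\operatorname{cov}^\circ(X)-c_n(\theta(X))|=O(Nn^{-c})\to0 .$$
Also, $|c_n(u)-c_n(u')|\le L|u-u'|^a+|u-u'|/\sigma$. Lemma 16 applies.

*Volume.* Take the rule that uses the oracle hpd rule for $f(\cdot|t)$ at $t$. Discretize it, and repair it by $e=L\mathbb E|\sigma\zeta|^a\le L(p\sigma^2)^{a/2}$. With $\theta(X)+\sigma\zeta$ in place of $T$, its volume is at most $\mathbb Ev(\theta(X))+2e/\alpha+O(r^{-a/2})$. By (3), its deficit is $O(r^{-a/2})$. By (4), restoring $T$ changes these quantities by $O(k^pNn^{-c})$ in expectation. Since $\Lambda r^{-a/2}\to0$ and $\sigma^2\to2/\kappa$, (2) gives the result. ∎

### A.4. Proof of Theorem 12

By equivariance, the error terms do not depend on $B$. We have $\theta(X)=A^\top S$, so $S=(A^+)^\top\theta(X)$. Write $x=Bs+x_\perp$ and $H=\hat B^\top B$. Then $T(x)=Hs+\hat B^\top x_\perp$ and $Q:=Q(\hat E)=H^\top H$.

*Validity.* Steps 2 and 3 use the features only through inner products and $T$. Rotations fixing the columns of $B$ preserve the law of the data. Hence $\operatorname{cov}^\circ(x)$ depends only on $(s,|x_\perp|)$, and we may average it over $x_\perp$ on the sphere of that radius.

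Given the data, $T$ depends on $x_\perp$ only through a projection of rank at most $p$. If $|x_\perp|^2/d\to1$, the density of that projection converges pointwise to the standard normal density. By Scheffé's lemma, it converges in total variation. Therefore $\mathbb E|\operatorname{cov}^\circ(X)-c_n(S)|\to0$, where
$$c_n(s)=\mathbb E\int\hat\varphi(Hs+\hat B^\top X_\perp,y)f(y|s)\,dy .$$
Moving $s$ by at most $h$ changes the box of $T$ only if $T$ is within $h$ of a grid hyperplane. Since $T(X)\sim N(0,I_p)$ given the data,
$$\mathbb E\sup_{|u|\le h}|c_n(S+u)-c_n(S)|\le Lh^a+p(2r+1)h .$$
This tends to zero for $h=O(k^{-1/4})$. Apply Lemma 16 to $u\mapsto c_n((A^+)^\top u)$.

*Volume.* Condition on $D_0$ and $\hat B$, with $Q\succeq cI$. Given $S$, the vector $Q^{-1}H^\top T$ has law $N(S,Q^{-1}-I)$. Also, $\|Q^{-1}H^\top\|_{\rm op}\le c^{-1/2}$.

Evaluate the rule of Lemma 17, with $\eta=r^{-1/4}$, at $Q^{-1}H^\top t$, and discretize it. The result has volume at most $V(Q)+o(1)$. By (3), its deficit is $O(r^{-1/4}+r^{-a})=o(1/\Lambda)$. When $Q\not\succeq cI$, use $\varphi\equiv1$. Now apply (2).

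*The linear estimator.* Let $M=n_0^{-1}\sum_{i\in D_0}X_i\psi(Y_i)^\top A^+$. Then $B^\top M\to I$ in probability. Given the $(S_i,Y_i)$, the part of $M$ orthogonal to $B$ has $d-q$ independent centered Gaussian rows. Their covariance is $n_0^{-2}(A^+)^\top\sum_i\psi(Y_i)\psi(Y_i)^\top A^+$. Hence $M^\top M\to Q_\psi^{-1}$, and
$$Q(\hat E)\succeq B^\top M(M^\top M)^{-1}M^\top B\to Q_\psi$$
in probability. Lemma 17 completes the proof. ∎

### A.5. Proof of Theorem 13

Here $B$ is uniform. A *side observation* is $B$ plus an independent matrix of standard normal entries. Side observations appear only in the analysis.

**Lemma 18.** Let $C'$ be asymptotically conditionally valid and based on a sample $D$. There is a $q$-dimensional subspace $\tilde E$, computed from $f$, $D$ and at most $\log n$ side observations, with the following property. Let $0\prec Q\preceq I$, and suppose that along a subsequence $\mathbb P(Q(\tilde E)\preceq Q+\eta I)\to1$ for all $\eta>0$. Then, along a further subsequence, the volume and marginal coverage of $C'$ converge to those of a rule feasible for $Q$.

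*Proof. Step 1: the posterior covariance is small.* Let $\Sigma_j$ be the posterior covariance of $\operatorname{vec}B$, given $D$ and $j$ side observations. Its trace is at most $q$. Comparing the next posterior mean with the best linear update gives
$$\mathbb E\operatorname{tr}\Sigma_j-\mathbb E\operatorname{tr}\Sigma_{j+1}\ge\mathbb E\operatorname{tr}\big(\Sigma_j^2(I+\Sigma_j)^{-1}\big)\ge\mathbb E\|\Sigma_j\|_F^2/(1+q).$$
So $\mathbb E\|\Sigma_j\|_F^2\le q(1+q)/\log n$ for some $j\le\log n$.

Let $\mathcal F$ be the corresponding information, and $M=\mathbb E[B\mid\mathcal F]$. Let $\tilde E$ contain the columns of $M$, and let $B'$ be an independent posterior draw. Every unit linear functional of $B$ has posterior variance at most $\|\Sigma_j\|_F$. Consequently $B^\top B'$, $B^\top M$ and $Q(\tilde E)$ all equal $M^\top M+o_{\mathbb P}(1)$.

Along the subsequence, choose $\eta_n\to0$ with $\mathbb P(M^\top M\preceq(1+\eta_n)Q)\to1$. Set $M_1=M/\sqrt{1+\eta_n}$ on this event, and $M_1=0$ otherwise.

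*Step 2: the posterior of the index is Gaussian.* With independent standard normal $\zeta_1,\zeta_2$, define
$$U=M_1^\top X+(Q-M_1^\top M_1)^{1/2}\zeta_1,\qquad S^\circ=U+(I-Q)^{1/2}\zeta_2,\qquad\hat S=Q^{-1}U .$$
Computing covariances shows that $(S^\circ,\hat S)$ has the law of $(S,S+\Gamma^{1/2}\zeta)$.

Fix a bounded continuous $w\ge0$, and put $g_y(s)=w(s)f(y|s)$. Let $\Phi(H)=\mathbb E\int g_y(Z)g_y(Z')\,dy$, for jointly Gaussian standard normal vectors with cross-covariance $H$. By Assumption 8, $\Phi$ is continuous on the compact set $\|H\|_{\rm op}\le1$. Expanding the square,
$$\mathbb E\int\big(\mathbb E[g_y(S)-g_y(S^\circ)\mid\mathcal F,X]\big)^2dy=\mathbb E\big[\Phi(B^\top B')-2\Phi(B^\top M_1)+\Phi(M_1^\top M_1)\big].$$
This tends to zero by Step 1.

*Step 3: the limit rule.* Let $\varphi_n(D,x,y)$ be the inclusion probability of $C'$, and put $\bar\varphi_n(t,y)=\mathbb E[\varphi_n(D,X,y)\mid\hat S=t]$. This rule has the same volume as $C'$. By Step 2, and because $\zeta_2$ is independent of $(D,X,U)$,
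$$\mathbb E[w(S)\mathbf 1\{Y\in C'(X)\}]=\mathbb E\int\bar\varphi_n(\hat S,y)g_y(S^\circ)\,dy+o(1).$$
By validity, the left side is at least $\tau\mathbb Ew(S)-o(1)$.

Extract a weak-$*$ limit $\varphi$ of $\bar\varphi_n$ in $L^\infty$. Then $\mathbb E\int\varphi(\hat S,y)g_y(S^\circ)\,dy\ge\tau\mathbb Ew(S^\circ)$ for every such $w$, so $\varphi$ is feasible. The volumes converge by weak-$*$ convergence. Taking $w=1$ gives convergence of the marginal coverages. ∎

The next lemma uses two transport inequalities.

- Any law $\mu$ can be coupled with a standard Gaussian law $\gamma$ so that the expected squared distance is at most $2\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996).
- Any law $\mu$ can be coupled with a product law $\pi$ on $n$ coordinates so that the expected Hamming distance is at most $\sqrt{n\mathrm{KL}(\mu\|\pi)/2}$ (Marton, 1986).

**Lemma 19.** There is an equivariant $\hat E$, computed from $D_0$ and $\psi$, with the following property. Let $\tilde E$ be any subspace of dimension at most $p$, computed from $f$, $n_1=n-4m$ instances and at most $\log n$ side observations. Let $Q_0$ be symmetric with $\|Q_0\|_{\rm op}\le1$. If $\liminf\mathbb P(Q(\tilde E)\succeq Q_0)>0$ along a subsequence, then along it $\mathbb P(Q(\hat E)\succeq Q_0-\eta I)\to1$ for all $\eta>0$.

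*Proof. Step 1: a list of subspaces.* Let $\ell=\lceil n^{1/(4p)}\rceil$. For each $q\le p$, consider all pairs $(g,Q')$ of the following form. The conditional density $g(y|s)$ is constant on the $\ell$-grid, and its bin probabilities are positive multiples of $\ell^{-2}$. The symmetric $q\times q$ matrix $Q'$ has entries in $\ell^{-1}\mathbb Z\cap[-2,2]$. There are $\exp(O(\sqrt n\log n))$ pairs.

Represent $B$ as $G(G^\top G)^{-1/2}$, with $G$ standard Gaussian. Let $P_g$ be the law of $(\mathbf X,G,\mathbf b)$ under $g$, where $\mathbf X$ is the $n_1\times d$ design and $\mathbf b$ lists the bins of the targets.

For each pair, fix a map $E_{g,Q'}(\mathbf X,\mathbf b)$ into subspaces of dimension at most $p$. Choose it to maximize, up to a factor two, the $P_g$-probability of the success event $\{Q(E_{g,Q'})\succeq Q'\}$. Discard the pair if this probability is zero. Otherwise let $P'$ be $P_g$ conditioned on success.

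Given the observed design $\mathbf X$, draw $\mathbf X'$ through Talagrand's coupling with the design marginal of $P'$. Put in a list $\mathcal L$ every $E_{g,Q'}(\mathbf X',\mathbf b')$ for which $\mathbf b'$ is within Hamming distance $n/\log^3n$ of the observed bins. Over all pairs, $\log|\mathcal L|=O(n/\log^2n)$.

*Step 2: some pair succeeds with subexponential probability.* Rounding the histograms of $f(\cdot|[s])$ gives a $g$ for which $e(s)=\|f(\cdot|s)-g(\cdot|s)\|_1$ satisfies $\mathbb Ee(S)=O(\ell^{-a/2})$. Since $f\le L$ and $g\ge1/\ell$,
$$\mathrm{KL}(f(\cdot|s)\,\|\,g(\cdot|s))\le(1+\log(L\ell))\,e(s).$$
So the true experiment has divergence $O(n^{1-c})$ from the experiment with $g$ and with side observations that are pure noise.

For any event $F$ and laws $P_1,P_2$, we have $P_1(F)\log(1/P_2(F))\le\mathrm{KL}(P_1\|P_2)+\log2$. Thus $Q(\tilde E)\succeq Q_0$ has probability at least $\exp(-O(n^{1-c}))$ in the second experiment. There, the side observations and the positions within bins are independent noise, and can be fixed at favorable values.

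Choose $Q'$ on the grid with $Q_0-o(1)I\preceq Q'\preceq Q_0$. For this pair, $\mathrm{KL}(P'\|P_g)\le K$, where $1\le K=O(n^{1-c})$.

*Step 3: the list contains a good subspace.* We couple $(\mathbf X',G',\mathbf b')\sim P'$ with the true experiment. By the chain rule, each of the three successive conditional divergences has mean at most $K$.

First couple $\mathbf X'$ with $\mathbf X$ as in Step 1. Given both, couple $G'$ with a standard Gaussian $G$. Then $G$ is independent of $(\mathbf X,\mathbf X')$, and
$$\mathbb E\|\mathbf X-\mathbf X'\|_F^2\le2K,\qquad\mathbb E\|G-G'\|_F^2\le2K .$$
The polar factor $B'$ of $G'$ is the orthonormal frame closest to $G'/\sqrt d$. Hence
$$\|B-B'\|_F\le2\|G-G'\|_F/\sqrt d+2\|G^\top G/d-I\|_F ,$$
and $\mathbb E\|B-B'\|_F^2=O(K/d)$. As $\mathbb E\|\mathbf X\|_{\rm op}^2=O(d)$, it follows that $\mathbb E\|\mathbf XB-\mathbf X'B'\|_F=O(\sqrt K)$. Denote the rows of $\mathbf XB$ and $\mathbf X'B'$ by $S_i$ and $S_i'$.

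Given the four matrices, use Marton's inequality to couple $\mathbf b'$ with independent bins drawn from the $g(\cdot|S_i')$. Couple these maximally, coordinate by coordinate, with the bins of independent $Y_i\sim f(\cdot|S_i)$. Now $(\mathbf X,\mathbf X',B,\mathbf Y)$ has exactly its law in the true experiment.

The expected Hamming distance between $\mathbf b'$ and the observed bins is at most
$$\sqrt{nK/2}+\sum_i\mathbb E\big[L|S_i-S_i'|^a+e(S_i')\big].$$
By concavity, the terms $|S_i-S_i'|^a$ contribute $O(n(K/n)^{a/2})$. The law of $(S_i')_i$ has divergence at most $K$ from the i.i.d. normal law. So Marton's inequality gives $\sum_i\mathbb Ee(S_i')\le n\mathbb Ee(S)+\sqrt{2nK}$. The total is $O(n^{1-c})$.

By Markov's inequality, $E_{g,Q'}(\mathbf X',\mathbf b')$ belongs to $\mathcal L$ with probability tending to one. Its overlap with $B'$ is at least $Q'$. Its overlap with $B$ is therefore at least $Q_0-o_{\mathbb P}(1)I$.

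*Step 4: selection.* Let $\Xi$ be the average of $X_i\psi(Y_i)^\top$ over the remaining $m$ instances of $D_0$. Each linear functional $(u\cdot X)\psi_l(Y)$ with $|u|=1$ is sub-Gaussian. A union bound over $\frac12$-nets gives, uniformly over spans $E$ of at most $k$ members of $\mathcal L$,
$$\|\Pi_E(\Xi-BA)\|_F=O_{\mathbb P}\Big(\sqrt{\frac{kn}{m\log^2n}}\Big)=o_{\mathbb P}(1).$$

Let $E^*$ maximize $\|\Pi_E\Xi\|_F^2-j/\sqrt k$ over spans of $j\le k$ members. The first term is at most $1+o_{\mathbb P}(1)$, so the maximizer has $j<k$ with probability tending to one. Adding one more member cannot improve the criterion. Thus, uniformly over $E\in\mathcal L$,
$$\|(\Pi_{E^*+E}-\Pi_{E^*})BA\|_F^2\le k^{-1/2}+o_{\mathbb P}(1).$$
Since $AA^+=I$, this gives $Q(E)\preceq Q(E^*+E)\preceq Q(E^*)+o_{\mathbb P}(1)I$.

Finally, $\Pi_{E^*}B=\Pi_{E^*}\Xi A^++o_{\mathbb P}(1)$. So the column space of $\Pi_{E^*}\Xi$, which lies in $E^*$, has overlap $Q(E^*)+o_{\mathbb P}(1)$. Let $\hat E$ be a $p$-dimensional subspace containing it. A preliminary random rotation makes $\hat E$ equivariant without changing the law of its overlap. ∎

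*Proof of Theorem 13.* Take $\hat E$ from Lemma 19. Apply that lemma to the linear estimator of Section A.4, fitted on $n_1$ instances. This gives $\mathbb P(Q(\hat E)\succeq Q_\psi/2)\to1$, and Theorem 12 yields the first inequality.

For the second, take $\tilde E$ from Lemma 18. Every subsequence has a further one along which $\operatorname{vol}(C')$ converges, and the laws of $Q(\hat E)$ and $Q(\tilde E)$ converge to some $\nu$ and $\tilde\nu$.

If $Q_0\in\operatorname{supp}\tilde\nu$ and $\eta\in(0,1)$, then $\liminf\mathbb P(Q(\tilde E)\succeq Q_0-\eta I)>0$. By Lemma 19, every $Q\in\operatorname{supp}\nu$ therefore dominates every such $Q_0$. Each $Q\in\operatorname{supp}\nu$ then satisfies the hypothesis of Lemma 18, so $\lim\operatorname{vol}(C')\ge V(Q)$. By continuity of $V$,
$$\mathbb EV(Q(\hat E))\to\int V\,d\nu\le\lim\operatorname{vol}(C').\qquad∎$$

### A.6. Proof of Theorem 14

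**Lemma 20.** Let $\beta$ be the first column of $B$. There is $\rho\in(0,1)$ such that $\mathbb P(|\hat u\cdot\beta|\ge\rho)\to0$ for every unit vector $\hat u$ computed from $n$ instances and at most $\log n$ side observations.

*Proof.* Consider the null experiment with independent uniform targets and side observations that are pure noise. There, $\hat u$ is independent of $\beta$, and the event has probability at most $2\sqrt d\,(1-\rho^2)^{(d-3)/2}$. The likelihood ratio of the true experiment has second moment at most $L^nn^q$. By Cauchy–Schwarz, any $\rho$ with $1-\rho^2<L^{-2\kappa}$ works. ∎

*Proof of Theorem 14.* (a) Suppose that $\hat f$ is consistent. By Bessel's inequality, $\mathbb E_X[X\int\psi(y)^\top\hat f(y|X)\,dy]$ differs from $BA$ by $o_{\mathbb P}(1)$ in Frobenius norm. Multiplying by $A^+$ gives a consistent estimate of $B$, contrary to Lemma 20.

(b) The model satisfies Assumption 8 with $a=1$. Also $A>0$, because $\mathbb E[Y\mid S]$ is nondecreasing and not constant. By Lemma 20, Lemma 18 applies along every subsequence with $Q=\rho^2<1$, so that $\Gamma>0$.

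The limit rule $\varphi$ is feasible and has marginal coverage $\tau$. Its coverage therefore equals $\tau$ at almost every $s$. Let $a_j(t)$ be the average of $\varphi(t,\cdot)$ over the $j$-th bin. The real analytic function $s\mapsto\mathbb Ea_j(s+\sqrt\Gamma\zeta)$ equals $\tau$ almost everywhere on $I_j$, and hence on all of $\mathbb R$.

Gaussian convolution is injective on bounded functions, so $a_j=\tau$ almost everywhere. Averaging over $j$ shows that $\varphi$ has volume $\tau$. Since the subsequence was arbitrary, $\operatorname{vol}(C')\to\tau$. ∎
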